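\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{A Short Proof of the Maximal Causal Emergence Formula for\\ Closed Coarse-Grainings of Linear Stochastic Iteration Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal emergence measures the effective information that a system gains under coarse-graining. For a linear system with Gaussian noise, Liu, Yuan and Zhang expressed its maximum, under a bound on the uncertainty removed, through the leading eigenvalues of the dynamical matrix. We give a short proof of their formula from one factorization of the characteristic polynomial and one rescaling. We use two conditions that appear in their paper but not in the statement of their theorem: the macro-state obeys the macro dynamics exactly (closure), and conjugate eigenvalues are retained together. The proof covers every invertible dynamical matrix, diagonalizable or not. For normal matrices it also works without closure. Two-dimensional examples show that the formula is false in general if either condition is omitted. We also determine the maximum over closed coarse-grainings when a conjugate pair lies across the cut, and all closed maximizers when there is a spectral gap.
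\end{abstract}

\textit{Keywords:} Causal Emergence, Effective Information, Linear Stochastic Iteration System, Exact Aggregation, Invariant Subspace.

\section{Introduction}

A coarse description of a system can have stronger causal relations than a detailed one. Hoel, Albantakis and Tononi \cite{Hoel} called this causal emergence and measured it by effective information. Chvykov and Hoel \cite{CH} carried the measure to continuous spaces, and Zhang and Liu \cite{NIS} searched for coarse-grainings with neural networks. A survey is given in \cite{Survey}.

Liu, Yuan and Zhang \cite{LYZ} treated the linear Gaussian system $x_{t+1}=Ax_t+\varepsilon_t$ analytically. Their main result, Theorem 3.2 of \cite{LYZ}, gives the maximal causal emergence over linear coarse-grainings $y_t=Wx_t$ in terms of the eigenvalues of $A$. Their argument diagonalizes $A$, expands a determinant into $\binom nk$ products of eigenvalues with coefficients written as sums over permutations, and invokes a singular value estimate for the noise. Later work develops a theory based on singular values \cite{SVD} and a general framework that includes dynamical closure \cite{LZ}. We know of no other proof of the eigenvalue formula.

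The statement needs some care. The macro dynamics in \cite{LYZ} is derived from the closure equation $WA=A_MW$ (their Equation (2.6)), and conjugate eigenvalues are required to be kept or dropped together (their Lemma 3.1(2)). Their theorem repeats neither condition. Read without them, as a claim about all $A$ and all $W$, it is false (Section \ref{sec:discussion}). We prove it with these two conditions, for every invertible $A$, every positive definite noise covariance and every macro dimension. For normal $A$ we also prove it without closure.

The proof rests on two facts. A closed coarse-graining can only delete eigenvalues of $A$, and it can delete any real eigenvalue or conjugate pair. Multiplying $W$ by a scalar then sets the noise term to any desired value without changing the macro matrix. No eigenbasis and no estimate on the noise covariance is needed, and no result of \cite{LYZ} is used.

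The linear algebra is classical. Closure is the exact aggregation of Aoki \cite{Aoki} and the exact lumping of Wei and Kuo \cite{WK} and of Li and Rabitz \cite{LR}. Its relation to invariant subspaces and the inheritance of eigenvalues are well known in that literature. Deleting one real eigenvalue or conjugate pair at a time is the deflation behind the real Schur form \cite{HJ}. For normal $A$ we keep the convex combination idea of \cite{LYZ} and obtain the weights from the Cauchy--Binet formula, as is standard for the decomposable numerical radius studied by Andresen and Marcus \cite{AM}. Our contribution is to reduce the theorem to these facts and to identify the conditions it needs.

The complete proof consists of the argument following Theorem \ref{thm:main} and the two short proofs in Appendix \ref{app:lemmas}. The remaining material concerns consequences, examples and sharpness.

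\section{Basic Notions and Problem Formulation}

\subsection{Linear stochastic iteration system}
The micro-state $x_t\in\R^n$ evolves by
\begin{equation}\label{eq:micro}
x_{t+1}=Ax_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma),
\end{equation}
where $A$ is real and invertible and $\Sigma$ is positive definite. We list the eigenvalues of $A$, with algebraic multiplicity, so that
\[
|\lambda_1|\ge|\lambda_2|\ge\dots\ge|\lambda_n|>0 .
\]
Ties may be ordered in any way. A list of complex numbers is \emph{self-conjugate} if each number occurs in it as often as its conjugate. The eigenvalues of a real matrix form such a list. We write $\chi_M(z)=\det(zI-M)$.

\subsection{Coarse-graining and macro dynamics}
Fix $1\le k<n$. A \emph{coarse-graining} is a matrix $W\in\R^{k\times n}$ of rank $k$, and its macro-state is $y_t=Wx_t$. With $W^\dagger=W^T(WW^T)^{-1}$, the macro parameters are
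\[
A_M=WAW^\dagger,\qquad \Sigma_M=W\Sigma W^T .
\]
Equation \eqref{eq:micro} gives $y_{t+1}=A_My_t+W\varepsilon_t+(WA-A_MW)x_t$. So the macro dynamics $y_{t+1}=A_My_t+W\varepsilon_t$ of \cite[Definition 2.2]{LYZ} holds for all micro-states exactly under the following condition.

\begin{definition}
(Closure): A coarse-graining $W$ is \emph{closed} if $WA=A_MW$.
\end{definition}

If $WA=BW$ for some matrix $B$, then multiplying by $W^\dagger$ gives $B=A_M$, so $W$ is closed.

\section{Effective information and causal emergence}

\subsection{Causal emergence and the uncertainty constraint}
We take from \cite{LYZ} the definition of effective information per dimension,
\[
\J(A,\Sigma)=\frac1n\ln|\det A|-\frac1{2n}\ln\det\Sigma+\ln\frac{L}{\sqrt{2\pi e}},
\]
where $L$ is the width of the intervention. The degree of causal emergence is $\Delta\J(W)=\J(A_M,\Sigma_M)-\J(A,\Sigma)$, with $k$ in place of $n$ in the first term. Thus $\Delta\J=\Delta\J_1+\Delta\J_2$, where
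\begin{equation}\label{eq:split}
\Delta\J_1=\frac1k\ln|\det A_M|-\frac1n\sum_{i=1}^n\ln|\lambda_i|,\qquad
\Delta\J_2=\frac1{2n}\ln\det\Sigma-\frac1{2k}\ln\det\Sigma_M
\end{equation}
are the degeneracy emergence and the determinism emergence. We set $\ln0=-\infty$.

Fix a real number $\eta$. The uncertainty constraint of \cite{LYZ} is $(\det\Sigma_M)^{1/k}\ge e^{-2\eta}(\det\Sigma)^{1/n}$. Taking logarithms, it says precisely that
\begin{equation}\label{eq:constraint}
\Delta\J_2(W)\le\eta .
\end{equation}
We call $W$ \emph{feasible} if it satisfies \eqref{eq:constraint}.

\subsection{Two lemmas on the macro-state matrix}
The first lemma describes closed coarse-grainings.

\begin{lem}\label{lem:factor}
A coarse-graining $W$ is closed if and only if $\ker W$ is invariant under $A$. In that case
\begin{equation}\label{eq:factor}
\chi_A=\chi_{A_M}\cdot\chi_{A|\ker W}.
\end{equation}
\end{lem}

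The second is needed only to remove closure when $A$ is normal, that is, when $AA^T=A^TA$.

\begin{lem}\label{lem:normal}
If $A$ is normal, then every coarse-graining satisfies $|\det A_M|\le|\lambda_1\cdots\lambda_k|$.
\end{lem}

Both are proved in Appendix \ref{app:lemmas}.

\subsection{Causal emergence maximization}

\begin{thm}\label{thm:main}
Suppose the list $\lambda_1,\dots,\lambda_k$ is self-conjugate. Then the maximum of $\Delta\J$ over closed feasible coarse-grainings exists and equals
\begin{equation}\label{eq:main}
\Delta\J^*=\frac1k\sum_{i=1}^k\ln|\lambda_i|-\frac1n\sum_{i=1}^n\ln|\lambda_i|+\eta .
\end{equation}
If $A$ is normal, this is also the maximum over all feasible coarse-grainings.
\end{thm}

\begin{proof}
If $W$ is closed, the eigenvalues of $A_M$ are $k$ of the $\lambda_i$ by \eqref{eq:factor}, so $|\det A_M|\le|\lambda_1\cdots\lambda_k|$. If $A$ is normal, Lemma \ref{lem:normal} gives this for every $W$. In both cases \eqref{eq:split} and \eqref{eq:constraint} yield $\Delta\J\le\Delta\J^*$. It remains to attain the bound with a closed $W$.

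\medskip
(1) \emph{Degeneracy emergence.} We claim that for any self-conjugate sublist $S$ of length $k$ of the eigenvalues of a real $n\times n$ matrix $A$, there are real matrices $W$ and $B$ such that $W$ has $k$ independent rows, $WA=BW$, and $B$ has eigenvalue list $S$.

Use induction on $n-k$, taking $W=I$ when $n=k$. If $n>k$, choose $\mu$ in the complementary list, which is also self-conjugate. Let $v$ be an eigenvector for $\mu$, real if $\mu$ is real. The real subspace $N=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$ is invariant under $A$. It is a line with eigenvalue $\mu$ if $\mu$ is real, and otherwise a plane with eigenvalues $\mu,\bar\mu$, since its complexification has the basis $v,\bar v$.

Take $W_1$ of full row rank with kernel $N$. By Lemma \ref{lem:factor}, $W_1A=A_1W_1$ for a smaller real matrix $A_1$ whose eigenvalue list still contains $S$. Induction gives $W_2A_1=BW_2$, and $W=W_2W_1$ proves the claim.

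With $S=(\lambda_1,\dots,\lambda_k)$ we obtain a closed $W$ with $\det A_M=\lambda_1\cdots\lambda_k$.

\medskip
(2) \emph{Determinism emergence.} Replacing $W$ by $cW$, with $c>0$, preserves closure and $A_M$, and multiplies $\Sigma_M$ by $c^2$. Hence $\Delta\J_2(cW)=\Delta\J_2(W)-\ln c$. For $c=\exp(\Delta\J_2(W)-\eta)$ we get $\Delta\J_2(cW)=\eta$, so $cW$ is feasible and $\Delta\J(cW)=\Delta\J^*$.
\end{proof}

The hypothesis on the list holds automatically if the spectrum is real or if $|\lambda_k|>|\lambda_{k+1}|$. When it fails, the same proof gives the correct value.

\begin{corollary}\label{cor:general}
Let $\mathcal S$ be the family of $k$-element sets $S\subset\{1,\dots,n\}$ for which $(\lambda_i)_{i\in S}$ is self-conjugate. If $\mathcal S$ is empty, there is no closed coarse-graining. Otherwise the maximum of $\Delta\J$ over closed feasible coarse-grainings is
\[
\max_{S\in\mathcal S}\ \frac1k\sum_{i\in S}\ln|\lambda_i|-\frac1n\sum_{i=1}^n\ln|\lambda_i|+\eta .
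\]
\end{corollary}

\begin{proof}
For closed $W$, the eigenvalues of the real matrix $A_M$ form a self-conjugate sublist by \eqref{eq:factor}. Steps (1) and (2) realize each such sublist with $\Delta\J_2=\eta$.
\end{proof}

\subsection{Optimal solution set}
When there is a spectral gap, the maximizers can be written down without eigenvectors.

\begin{corollary}\label{cor:set}
Suppose $|\lambda_k|>|\lambda_{k+1}|$, and let $q(z)=\prod_{i>k}(z-\lambda_i)$. A coarse-graining $W$ is closed, is feasible and attains $\Delta\J^*$ if and only if its rows are a basis of the row space of $q(A)$ and $\Delta\J_2(W)=\eta$.
\end{corollary}

\begin{proof}
Because of the gap, a closed feasible $W$ attains $\Delta\J^*$ exactly when $\Delta\J_2=\eta$ and $A_M$ has eigenvalues $\lambda_1,\dots,\lambda_k$. By \eqref{eq:factor}, the latter means $\chi_{A|\ker W}=q$.

For such a $W$, the Cayley--Hamilton theorem gives $\ker W\subset\ker q(A)$. Also $Wq(A)=q(A_M)W$ and $q(A_M)$ is invertible, which gives the reverse inclusion. So $W$ and $q(A)$ have the same row space.

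Conversely, a maximizer exists, so $\ker q(A)$ is an invariant subspace on which $A$ has characteristic polynomial $q$. By Lemma \ref{lem:factor}, every coarse-graining with this kernel is closed and retains $\lambda_1,\dots,\lambda_k$.
\end{proof}

For diagonalizable $A$, the condition on the rows says that $W$ annihilates the eigenvectors of $\lambda_{k+1},\dots,\lambda_n$. This is the first condition of \cite[Corollary 3.1]{LYZ}.

\section{Results}
We apply the theorem to one system from \cite{LYZ} and to one that has no eigenbasis.

\subsection{Heat dissipation}
The heat model of \cite{LYZ} has a symmetric tridiagonal matrix $A$ with diagonal $(0.6,0.7,0.4,0.3)$ and off-diagonal $(0.2,0.1,0.1)$. Here $\chi_A(z)=(z-0.5)(z-0.4)(z^2-1.1z+0.2)$. Since $A$ is normal, for $k=1$ and $\eta=0$ the maximum over all feasible coarse-grainings is
\[
\Delta\J^*=\ln\frac{1.1+\sqrt{0.41}}2-\frac14\ln0.04\approx0.6656,
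\]
in agreement with the value reported there.

\subsection{A non-diagonalizable system}
Let $k=2$, $\Sigma=I$ and
\[
A=\begin{pmatrix}2&1&0\\0&2&1\\0&0&1\end{pmatrix},\qquad
W=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\qquad\text{so that}\quad
WA=\begin{pmatrix}2&1\\0&2\end{pmatrix}W .
\]
The rows of $W$ are the nonzero rows of $q(A)=A-I$, and $\det(WW^T)=3$. Thus $3^{-1/4}e^{-\eta}W$ is optimal among closed feasible coarse-grainings, with $\Delta\J^*=\frac13\ln2+\eta$.

\section{Discussion}\label{sec:discussion}

\subsection{About the closure condition}
Without closure, the eigenvalues of $A$ do not bound causal emergence at all. Take $k=1$, $b>1$ and
\[
A=\begin{pmatrix}2&b\\0&1\end{pmatrix},\qquad W=c\,(1,1),
\]
with $c>0$ chosen so that $\Delta\J_2=\eta$. Then $A_M=(3+b)/2>2=\lambda_1$, and
\[
\Delta\J(W)=\Delta\J^*+\ln\frac{3+b}4 .
\]
This is unbounded in $b$, although the spectrum is fixed. So Lemma 3.1 and Theorem 3.2 of \cite{LYZ} fail if $W$ ranges over all matrices of rank $k$, or all feasible ones, respectively. The step at issue in their Appendix B is the identity $(WV)^\dagger=V^{-1}W^\dagger$, where $V$ is the eigenvector matrix. It holds for unitary $V$, which is the normal case, but not in general.

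The failure is typical.

\begin{proposition}\label{prop:generic}
Suppose $|\lambda_k|>|\lambda_{k+1}|$, and suppose $\Delta\J(W)\le\Delta\J^*$ for every feasible $W$, closed or not. Then $A$ is orthogonally similar to a block diagonal matrix with blocks of sizes $k$ and $n-k$. Such matrices form a set of Lebesgue measure zero in $\R^{n\times n}$.
\end{proposition}

The proof is in Appendix \ref{app:generic}. Equality questions of this kind for complex matrices are studied in \cite{AM}.

\subsection{About conjugate eigenvalues}
Let $A$ be the rotation of the plane by $\pi/3$, and let $k=1$. This matrix is normal, and \eqref{eq:main} would give the value $\eta$. However, $A_M=\cos(\pi/3)=1/2$ for every $W$. So the maximum over all feasible $W$ is $\eta-\ln2$, and no $W$ is closed. Hence the self-conjugacy hypothesis cannot be omitted from either part of Theorem \ref{thm:main}.

\section{Conclusion}
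The formula of Liu, Yuan and Zhang follows from the factorization \eqref{eq:factor} and a rescaling of $W$. Provided the $k$ leading eigenvalues form a self-conjugate list, it gives the maximum over closed feasible coarse-grainings for every invertible $A$, and over all feasible coarse-grainings for normal $A$. For general $A$ without closure, the maximum is not a function of the eigenvalues, and we give no formula for it. It would be useful to bound the excess over $\Delta\J^*$ in terms of the closure defect $WA-A_MW$.

\appendix

\section{Proofs of the two lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Let the columns of $Z$ be a basis of $\ker W$, and put $P=(W^\dagger,Z)$. Then $WP=(I_k,0)$. The square matrix $P$ is invertible, since $W^\dagger a+Zb=0$ gives $a=0$ on applying $W$, and then $b=0$.

Now $WAP=(A_M,WAZ)$ and $A_MWP=(A_M,0)$. So $W$ is closed exactly when $WAZ=0$, that is, when $\ker W$ is invariant. In that case $AZ=ZD$, where $D$ represents $A|\ker W$. The first $k$ rows of $P^{-1}$ are $W$, so
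\[
P^{-1}AP=\begin{pmatrix}A_M&0\\ *&D\end{pmatrix},
\]
which gives \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Write $A=U\Lambda U^*$ with $U$ unitary and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $X=WU$, and let $X_S$ be the submatrix of $X$ with column set $S$. By the Cauchy--Binet formula,
\[
\det A_M=\frac{\det(X\Lambda X^*)}{\det(XX^*)}
=\frac{\sum_{|S|=k}|\det X_S|^2\prod_{i\in S}\lambda_i}{\sum_{|S|=k}|\det X_S|^2}.
\]
This is a weighted average of numbers of modulus at most $|\lambda_1\cdots\lambda_k|$.
\end{proof}

\section{Coarse-grainings without closure}\label{app:generic}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Every $W$ can be rescaled so that $\Delta\J_2=\eta$. The hypothesis therefore says that $|\det(WAW^\dagger)|\le|\lambda_1\cdots\lambda_k|$ for every $W$ of rank $k$. This property is preserved by orthogonal changes of coordinates. Choose orthonormal coordinates in which the last $n-k$ axes span the kernel of a closed maximizer. Then
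\[
A=\begin{pmatrix}B&0\\C&D\end{pmatrix},\qquad \det B=\lambda_1\cdots\lambda_k\ne0 .
\]
For $W_s=(I_k,\,sBC^T)$ we have $W_sAW_s^T=B(I+sC^TC)+O(s^2)$ and $W_sW_s^T=I+O(s^2)$. Hence
\[
\det(W_sAW_s^\dagger)=\det B\,\bigl(1+s\operatorname{tr}(C^TC)+O(s^2)\bigr).
\]
Unless $C=0$, this violates the bound for small $s>0$.

A matrix of the resulting form is specified by a $k$-dimensional subspace and two blocks. These matrices are thus the smooth image of a manifold of dimension $k(n-k)+k^2+(n-k)^2<n^2$, and so have measure zero.
\end{proof}

\end{document}
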